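# The exact rate in the entropic Central Limit Theorem, from one Markov transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic behavior of the Kullback information $K_n$ between a normalized sum of $n$ i.i.d. random vectors and its Gaussian limit. The dimension is fixed, and the only assumptions are those of Barron's theorem: a finite nonsingular covariance, and $K_n<\infty$ for some $n$. The sums form an inhomogeneous Markov chain. We prove that $K_n$ is equivalent to an explicit integral $\Lambda_n$, computed from a single transition of this chain started at the Gaussian law. We also compare the two sequences by non-asymptotic bounds that are explicit in the dimension; there, the upper bound on $K_n$ assumes that the summands have a Gaussian component. In fixed dimension, the equivalence gives exact constants for regularly varying tails, and a necessary and sufficient condition for every regularly varying rate of negative index. For instance, $K_n=O(1/n)$ if and only if $\mathbb P(|X|>x)=O(x^{-4}\log x)$. For the Student law with three degrees of freedom, $K_n\sim 4/(3\pi\sqrt{n\log n})$.

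**keywords:** Entropy, Kullback information, Markov chains, heavy tails, rate in the Central Limit Theorem.
**AMS subject classification:** 60F05, 62B10, 94A17.

## 1 Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. centered random vectors in $\mathbb R^d$ with identity covariance. Any nonsingular covariance reduces to this case by a linear change of variables. We write $\phi_v$ for the density of $\mathcal N(0,vI)$, $\phi=\phi_1$, and $G$ for an independent vector with density $\phi$. The object of this paper is

$$K_n=\mathcal K(p^n,\phi)=\int p^n\log\frac{p^n}{\phi},$$

where $p^n$ is the density of $Y_n=(X_1+\dots+X_n)/\sqrt n$. We set $K_n=\infty$ if $Y_n$ has no density.

Chauveau and Vandekerkhove (2004) asked how large $n$ must be, for a given law of $X$, before $K_n$ is small. They viewed $(Y_n)$ as a Markov chain whose transition density, when $X$ has density $f$, is

$$q^{n-1}(x,y)=n^{d/2}f(\sqrt n\,y-\sqrt{n-1}\,x),$$

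and they estimated $K_n$ by simulating many copies of this chain up to time $n$. Among their models with finite variance, the Student law $t(3)$ converged much more slowly than the others.

We show that one transition contains the answer. Apply the last transition to the Gaussian law instead of $p^{n-1}$. The result is the density $g_n$ of $\sqrt{1-1/n}\,G+X/\sqrt n$, which is defined for every law of $X$ and every $n\ge2$:

$$g_n(y)=\mathbb E\,\phi_{1-1/n}(y-X/\sqrt n).$$

For an integrable function $F$ of arbitrary sign, put

$$\mathcal J(F)=\int\phi\,\psi(F/\phi),\qquad \psi(x)=(1+|x|)\log(1+|x|)-|x|. \tag{1}$$

Our approximation of $K_n$ is

$$\Lambda_n=\mathcal J(L_n),\qquad L_n=n(g_n-\phi). \tag{2}$$

It involves one expectation over $X$ and one integral over $\mathbb R^d$, whatever the value of $n$. The main result is that $K_n/\Lambda_n\to1$ for every non-Gaussian law for which $K_n$ is not always infinite.

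### 1.1 Earlier results on the rate

Barron (1986) proved that $K_n\to0$ as soon as one $K_n$ is finite. Rates under a Poincaré inequality are due to Ball, Barthe and Naor (2003), Artstein *et al.* (2004b), and Johnson and Barron (2004). For multivariate bounds under a Poincaré inequality or log-concavity, see Courtade, Fathi and Pananjady (2019), Deng, Wang and Xu (2026), Maitre (2026) and the preprint [18]. These assumptions force exponential moments.

The closest work is that of Bobkov, Chistyakov and Götze (2013, and their survey of 2025). For $d=1$ and $\mathbb E|X|^s<\infty$, they expand $K_n$ in powers of $1/n$ with remainder $o((n\log n)^{-(s-2)/2})$. In higher dimension their logarithmic factor depends on $d$. This identifies the order of $K_n$ when there are enough moments for a nonzero term to dominate the remainder. For $2<s<4$ it gives only an upper bound, which they show by examples to be optimal up to a power of $\log n$.

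For distribution functions, the corresponding theory is classical. Ibragimov (1966) characterized the polynomial rates, and Hall (1982) developed the approximation by a leading term that is linear in the law of $X$. Our $L_n$ is a density version of Hall's leading term. The quantity $\delta_n$ below, and the Fourier argument that bounds it, are adapted from that theory. We also use an identity of Bergström (1951), and the splitting off of a smooth component, which goes back to Prokhorov (1952).

Entropy raises a further difficulty. The leading term has size $\delta_n$ in $L^1$, and the error $p^n-\phi-L_n$ is $O(\delta_n^2)$. But $K_n$ itself may be as small as $\delta_n^2$, and mass placed in the tails contributes linearly to it. The $L^1$ bound on the error is therefore insufficient. We use the dual inequality for $\mathcal J$ to bound the tails of the error by $\Lambda_n$ itself.

Section 2 proves the equivalence. Section 3 compares $K_n$ and $\Lambda_n$ when the dimension grows. Section 4 derives the explicit rates and the necessary and sufficient conditions, and returns to the examples of Chauveau and Vandekerkhove.

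## 2 A one-step equivalent of the Kullback information

If $X$ is Gaussian, then $K_n=\Lambda_n=0$. In this section and in section 4 we exclude that case. Constants $c,C>0$ may depend on the law of $X$, hence on $d$, and $n$ is assumed large.

Let $k$ be the smallest integer such that $\mathbb E|X|^k=\infty$ or $\mathbb EX^{\otimes k}\ne\mathbb EG^{\otimes k}$. The Gaussian law is determined by its moments, so $3\le k<\infty$. Tensors carry the Euclidean norm of their entries. With $m=\lceil k/2\rceil$ and $\xi=X/\sqrt n$, define

$$\delta_n=n\mathbb E\big[|\xi|^{2m-2};|\xi|>1\big]+n\big|\mathbb E[\xi^{\otimes(2m-1)};|\xi|\le1]\big|+n\mathbb E\big[|\xi|^{2m};|\xi|\le1\big].$$

Then

$$c\,n^{1-m}\le\delta_n\le2n\,\mathbb E\min(|\xi|^{k-1},|\xi|^k)\longrightarrow0. \tag{3}$$

For even $k$, the upper bound uses $\mathbb E\xi^{\otimes(k-1)}=0$. The limit follows by dominated convergence. Large summands will enter through

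$$T_n(y)=n\mathbb E\big[\phi_{1-1/n}(y-\xi);|\xi|>1\big],\qquad U(x)=\mathbb E(|X|^2-x)_+ .$$

**Theorem 1** *Let $X$ be centered and non-Gaussian, with identity covariance, and assume that $K_{n_0}<\infty$ for some $n_0$. Then $\Lambda_n\to0$ and*

$$K_n=\Lambda_n\big(1+O(\Lambda_n^{1/256})\big),\qquad\text{as }n\to\infty. \tag{4}$$

*Moreover,*

$$K_n\asymp\delta_n^2+\mathcal J(T_n). \tag{5}$$

We have not tried to optimize the exponent in (4).

*Proof.* **Step 1: the functional $\mathcal J$.** The function $\psi$ is even and convex. For $x\ge0$, its derivative is $\log(1+x)$, so

$$\tfrac12x\log(1+x)\le\psi(x)\le\min\{x^2/2,\ x\log(1+x)\}. \tag{6}$$

Differentiation shows that $(1+x)\log^2(1+x)\ge2\psi(x)$. This means that $\sqrt\psi$ is concave on $[0,\infty)$, hence subadditive. With Minkowski's inequality we obtain

$$\sqrt{\mathcal J(F+F')}\le\sqrt{\mathcal J(F)}+\sqrt{\mathcal J(F')},\qquad \mathcal J(MF)\le M^2\mathcal J(F)\quad(M\ge1). \tag{7}$$

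Since $\psi(e-1)=1$, concavity also gives $\psi(x)\ge x^2/3$ whenever $\psi(x)\le1$. Jensen's inequality gives $\psi(\|F\|_1)\le\mathcal J(F)$.

For a probability density $g$, we have $\mathcal K(g,\phi)=\int\phi\,\psi_0(g/\phi-1)$ with $\psi_0(x)=(1+x)\log(1+x)-x$. The functions $\psi_0$ and $\psi$ agree on $[0,\infty)$. For $0\le x\le1$, their power series give $0\le\psi_0(-x)-\psi(x)\le x^3$ and $\psi_0(-x)\le x^2$. Hence

$$0\le\mathcal K(g,\phi)-\mathcal J(g-\phi)\le\int\phi\,(1-g/\phi)_+^3,\qquad \mathcal K(g,\phi)\le3\mathcal J(g-\phi). \tag{8}$$

For a function or a measure $F$ and $b\ge0$, write $Q_b(F)=\int(|y|^2-b)_+|F|$. For $x\ge0$,

$$\log(1+xe^{|y|^2/2})\le xe^{b/2}+\tfrac12(|y|^2-b)_+ .$$

Together with (6), this yields

$$\mathcal J(F)\le(2\pi)^{d/2}\|F\|_1\|F\|_\infty\,e^{b/2}+\tfrac12Q_b(F). \tag{9}$$

In the other direction we use Young's inequality, $xv\le\psi(x)+e^v-1-v$ for $x,v\ge0$. Take $x=|F|/\phi$ and $v=t\theta(|y|^2-b)_+/2$, where $0<t\le1$ and $0<\theta<1$. Then $e^v-1-v\le t^2e^{\theta(|y|^2-b)/2}$, and integration against $\phi$ gives

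$$\frac{t\theta}2\,Q_b(F)\le\mathcal J(F)+t^2(1-\theta)^{-d/2}e^{-\theta b/2}. \tag{10}$$

We shall apply this to $T_n$. Jensen's inequality, conditionally on $\xi$, shows that

$$Q_b(T_n)\ge n\mathbb E(|\xi|^2-b)_+=U(nb),\qquad b\ge1. \tag{11}$$

**Step 2: decomposition of $L_n$.** Let $\mu_n$ and $\gamma_n$ be the laws of $X/\sqrt n$ and $G/\sqrt n$, and put $A=n(\mu_n-\gamma_n)$. Then $L_n=A*\phi_{1-1/n}$.

Let $\bar A$ be the restriction of $n(\mu_n+\gamma_n)$ to $\{|a|>1\}$, plus a mass $\delta_n$ at the origin. By (3) and the Gaussian tail bound,

$$\int(1+|a|^{2m-2})\,\bar A(da)\le C\delta_n. \tag{12}$$

For every smooth function $F$,

$$\Big|\int_{|a|\le1}F\,dA\Big|\le C\delta_n\max_{i\le2m}\ \sup_{|a|\le1}|\nabla^iF(a)|. \tag{13}$$

To see this, expand $F$ at the origin to order $2m-1$. The moments of $A$ of order at most $2m-2$ vanish, so their truncated versions are $O(\delta_n)$ by (12). The truncated moment of order $2m-1$ is bounded by the second term of $\delta_n$, since $\gamma_n$ is symmetric. The Taylor remainder is controlled by the third term of $\delta_n$ plus $Cn^{1-m}$.

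Now write $L_n=B_n+T_n$, where

$$B_n(y)=\int_{|a|\le1}\phi_{1-1/n}(y-a)\,A(da)-n\int_{|a|>1}\phi_{1-1/n}(y-a)\,\gamma_n(da).$$

By (13), the first term is at most $C\delta_ne^{3|y|}\phi(y)$ in absolute value. By Gaussian conditioning, the term subtracted from it equals

$$n\phi(y)\,\mathbb P\big(|y/\sqrt n+\sqrt{1-1/n}\,G|>\sqrt n\big)\le Cne^{-\sqrt n}e^{|y|}\phi(y).$$

Therefore

$$|B_n(y)|\le C\delta_ne^{3|y|}\phi(y),\qquad \mathcal J(B_n)\le C\delta_n^2. \tag{14}$$

Inequality (9) with $b=0$ and (12) give $\mathcal J(T_n)\le C\delta_n$. Thus $\Lambda_n\le C\delta_n\to0$.

**Step 3: a lower bound.** We show that $\|L_n\|_1\ge c\delta_n$. The Fourier transform of $A$ satisfies $|\hat A(u)|\le2\|L_n\|_1$ for $|u|\le1$. Let

$$C_m(x)=(-1)^m\Big(\cos x-\sum_{i<m}\frac{(-1)^ix^{2i}}{(2i)!}\Big).$$

We have $C_1=1-\cos$ and $C_m''=C_{m-1}$. As $m\ge2$, it follows that $C_m(x)>0$ for $x\neq0$, and that $C_m(x)\asymp\min(x^{2m-2},x^{2m})$.

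The vanishing moments of $A$ give $\operatorname{Re}\hat A(u)=(-1)^m\int C_m(u\cdot a)A(da)$. Summing over the coordinate vectors $u$, we obtain

$$\delta_n':=n\mathbb E\min(|\xi|^{2m-2},|\xi|^{2m})\le C\|L_n\|_1+Cn^{1-m}.$$

Subtracting from the sine its Taylor polynomial of degree $2m-3$ gives, uniformly in $|u|\le1$,

$$\operatorname{Im}\hat A(u)=\frac{(-1)^{m-1}n}{(2m-1)!}\,\mathbb E\big[(u\cdot\xi)^{2m-1};|\xi|\le1\big]+O(\delta_n').$$

The norm of a symmetric tensor is comparable to the supremum of its form on the unit ball. Hence

$$\delta_n\le C\|L_n\|_1+Cn^{1-m}.$$

If $\mathbb E|X|^{2m}=\infty$, then $n^{m-1}\delta_n\to\infty$, and the last term can be absorbed on the left. Otherwise $\mathbb E|X|^k<\infty$, and there is a unit vector $u$ with $\mathbb E(u\cdot X)^k\ne\mathbb E(u\cdot G)^k$. For this vector, $|\hat A(u)|\sim cn^{1-k/2}$, so $n^{1-m}\le C\|L_n\|_1$. The claim follows in both cases.

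Since $\Lambda_n\ge\psi(\|L_n\|_1)$, we deduce from (7) and (14) that

$$\Lambda_n\asymp\delta_n^2+\mathcal J(T_n). \tag{15}$$

It remains to prove (4).

**Step 4: the intermediate laws.** Let $R_n=p^n-\phi-L_n$. Bergström's identity, which is an identity between polynomials in two commuting variables, reads

$$R_n=\sum_{j=0}^{n-2}\frac{n-1-j}{n^2}\,A*A*H_j,\qquad H_j=\mu_n^{*j}*\gamma_n^{*(n-2-j)}. \tag{16}$$

The weights sum to less than one. We need two properties of $H_j$, uniformly in $j$.

The first is the tail bound

$$Q_b(H_j)\le C(\delta_n+e^{-b/8}),\qquad b\ge0. \tag{17}$$

The function $F_b(y)=\mathbb E(|y+G|^2-b)_+$ dominates $(|y|^2-b)_+$. It is bounded, together with its derivatives of order at most $2m$, by $C(1+|y|^2)$, uniformly in $b$. By (12) and (13), replacing one factor $\mu_n$ of $H_j$ by $\gamma_n$ changes $\int F_b\,dH_j$ by at most $C\delta_n/n$. After all replacements, the integral is at most $\mathbb E(2|G|^2-b)_+\le Ce^{-b/8}$. This proves (17).

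The second is a decomposition

$$H_j=\chi_j*\chi_j*\rho_j+e_j,\qquad \mathcal J(A*A*e_j)\le e^{-cn}, \tag{18}$$

where $\rho_j$ and $e_j$ are nonnegative measures, and $\chi_j$ is an even probability density with

$$|\nabla^i\chi_j(y)|\le Ce^{-2|y|^2},\qquad i\le2m. \tag{19}$$

For $j\le n/2$, the Gaussian factors of $H_j$ allow us to take $\chi_j=\phi_{1/5}$ and $e_j=0$.

Suppose that $j>n/2$. Put $r=2n_0$, and let $f_r$ be the density of $X_1+\dots+X_r$. It dominates the convolution square of a nonzero, nonnegative, bounded integrable function, and this square is continuous. Consequently

$$f_r=\alpha\,\omega(\cdot-x_0)+(1-\alpha)\,\omega'$$

for some $x_0$ and $0<\alpha\le1/2$. Here $\omega$ is a smooth even density supported in the unit ball, and $\omega'\le2f_r$ is a density. Since $K_{n_0}<\infty$, both components have finite entropy and finite second moment.

Form $\lfloor n/(2r)\rfloor$ blocks of $r$ summands among the $j$ factors $\mu_n$. Draw each block by first choosing its component independently. Let $N=\lfloor c_1n\rfloor$, with $c_1=\min\{\alpha/(8r),1/(16d)\}$. With probability at least $1-e^{-cn}$, at least $2N$ blocks use the first component.

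Given any such choice of components, the sum contains two independent summands with the law of $n^{-1/2}\sum_{i\le N}\zeta_i$, where the $\zeta_i$ are i.i.d. with density $\omega$. The shifts $x_0$ are absorbed in the rest of the sum. Call the density of these two summands $\chi_j$. This gives the first term in (18), and $e_j$ is the contribution of the other choices.

Given one of the other choices, the sum has second moment at most $Cn$. It contains a block, so its density $g$ satisfies $\int g\log g\le C\log n$, because convolution does not increase this integral. Both bounds persist after two more convolutions with $\mu_n$ or $\gamma_n$. By convexity of $\mathcal K$,

$$|A*A*e_j|\le4n^2e^{-cn}\tilde g$$

for a probability density $\tilde g$ with $\mathcal K(\tilde g,\phi)\le Cn$. By (6), $\mathcal J(\tilde g)\le\mathcal K(\tilde g,\phi)+1$. Convexity of $\mathcal J$ now proves the bound in (18), with a smaller $c$.

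We check (19). The transform $\hat\omega$ is rapidly decreasing and satisfies $|\hat\omega(u)|\le e^{-c\min(|u|^2,1)}$. By Fourier inversion, each derivative of $\chi_j$ is bounded uniformly in $n$. Hoeffding's inequality and the choice of $c_1$ give $\int_{|z-y|\le1}\chi_j\le Ce^{-4|y|^2}$. Taylor's formula and the equivalence of norms on polynomials give, for $0<h\le1$,

$$|\nabla^i\chi_j(y)|\le Ch^{-i-d}\int_{|z-y|\le h}\chi_j+Ch^{i+d}\sup|\nabla^{2i+d}\chi_j|.$$

Taking $h^{i+d}=e^{-2|y|^2}$ proves (19).

**Step 5: the remainder.** By (13) and (19), $|A*\chi_j|\le C\bar A*\phi_{1/2}$. The function $V_j=A*A*\chi_j*\chi_j*\rho_j$ therefore satisfies

$$|V_j|\le C\,\bar A*\bar A*\phi*\rho_j,\qquad \|V_j\|_1+\|V_j\|_\infty\le C\delta_n^2.$$

Since $\chi_j$ is centered, Jensen's inequality gives $Q_b(\rho_j)\le Q_b(H_j)$. Choose $b=\frac18\log(1/\delta_n)$, so that $e^{-b/8}=\delta_n^{1/64}$. For large $n$ we have $b\ge1$ and $Q_b(\bar A)\le U(nb)+e^{-cn}$. The inequality

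$$\big(|y_1+\dots+y_4|^2-16b\big)_+\le4\sum_{i=1}^4(|y_i|^2-b)_+$$

and (17) then give

$$Q_{16b}(V_j)\le C\delta_nU(nb)+C\delta_n^{2+1/64}.$$

We bound the first term by duality. Apply (10) to $T_n$, with $\theta=1/2$ and $t=\delta_ne^{b/8}\le1$. By (11) and (15),

$$\delta_ne^{b/8}\,U(nb)\le4\mathcal J(T_n)+C\delta_n^2\le C\Lambda_n.$$

Hence $Q_{16b}(V_j)\le C\delta_n^{1/64}\Lambda_n$. Inequality (9), at level $16b$, yields

$$\mathcal J(V_j)\le C\delta_n^3+C\delta_n^{1/64}\Lambda_n\le C\delta_n^{1/64}\Lambda_n.$$

By (3) and (15), the right-hand side is bounded below by a power of $n$, so it absorbs the exponential term of (18). From (16), (7) and convexity we conclude that

$$\mathcal J(R_n)\le C\delta_n^{1/64}\Lambda_n. \tag{20}$$

**Step 6: conclusion.** By (7) and (20),

$$\mathcal J(p^n-\phi)=\Lambda_n\big(1+O(\delta_n^{1/128})\big).$$

Since $T_n\ge0$, we have $(1-p^n/\phi)_+\le|B_n|/\phi+\min(1,|R_n|/\phi)$. Hence (8) and (14) give

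$$0\le K_n-\mathcal J(p^n-\phi)\le C\delta_n^3+C\mathcal J(R_n).$$

As $\delta_n\le C\sqrt{\Lambda_n}$, this proves (4). Then (5) follows from (15). □

**Remark:** The proof gives $\|L_n\|_1\asymp\delta_n$ and $\|R_n\|_1=O(\delta_n^2)$. Since $\Lambda_n\le C\delta_n$, the reverse Pinsker inequality $K_n\le C\|p^n-\phi\|_1$ holds for large $n$, under the assumptions of Theorem 1 alone.

## 3 Comparison in growing dimension

The constants in Theorem 1 depend on the law of $X$. The next result has explicit constants, at the price of comparing $K$ and $\Lambda$ at different times.

An upper bound on $K_n$ needs some smoothness, since $\Lambda_n$ is finite even for lattice laws. We say that $X$ has a *Gaussian component of size* $\sigma\in(0,1]$ if it has the law of $X'+\sigma G$, with $X'$ independent of $G$. Every finite mixture of nondegenerate Gaussian laws has one.

**Theorem 2** *Let $X$ be centered with identity covariance in $\mathbb R^d$, and let $n\ge2$, $\ell\ge1$ and $M$ be integers.*

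*(i) If $M\ge2\ell+1$ and $24\sqrt{K_n}\le1$, then*

$$\Lambda_{Mn}\le M^2\Big(24K_n+dn\,\big(12\sqrt{K_n}\big)^\ell\Big).$$

*(ii) If $X$ has a Gaussian component of size $\sigma$, $M\ge2\ell/\sigma^2$ and $16M^2\sqrt{\Lambda_n}\le1$, then*

$$K_{Mn}\le60M^2\Lambda_n+3dM\big(8M^2\sqrt{\Lambda_n}\big)^\ell.$$

*Proof.* We work with unnormalized sums and write $\mathcal J_v(F)=\int\phi_v\,\psi(F/\phi_v)$. By scaling, (7) and (8) hold for $\mathcal J_v$. By Step 1, $\|F\|_1\le2\sqrt{\mathcal J_v(F)}$ when $\mathcal J_v(F)\le1$. Young's inequality gives $\|F\|_1\le1+\mathcal J_v(F)$ in all cases.

By (6), $\psi(xy)\le2|y|\psi(x)+2|x|\psi(y)$. If $Z$ and $Z'$ are independent with densities $\phi_u$ and $\phi_v$, then $(F*F')/\phi_{u+v}$ is the conditional expectation of $(F/\phi_u)(Z)\,(F'/\phi_v)(Z')$ given $Z+Z'$. Jensen's inequality therefore gives

$$\mathcal J_{u+v}(F*\phi_v)\le\mathcal J_u(F),\qquad \mathcal J_{u+v}(F*F')\le2\|F'\|_1\mathcal J_u(F)+2\|F\|_1\mathcal J_v(F'). \tag{21}$$

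We also use a crude bound. If a centered vector has covariance $vI$ and contains an independent summand of law $\mathcal N(0,uI)$, its entropy is at least that of this summand. Its density $g$ thus satisfies

$$\mathcal J_v(g-\phi_v)\le\mathcal K(g,\phi_v)\le\tfrac d2\log(v/u). \tag{22}$$

Let $\mu$ be the law of $X$, and define

$$W_i=n(\mu*\phi_{in-1}-\phi_{in}),\qquad b_i=\mathcal J_{in}(W_i).$$

Then $b_1=\Lambda_n$, the sequence $b_i$ is nonincreasing, and $\Lambda_{Mn}=\mathcal J_{Mn}(MW_M)\le M^2b_M$.

(i) Put $\varepsilon=K_n$. The monotonicity theorem of Artstein *et al.* (2004a) states that $K_j\le K_n$ for $j\ge n$; the proof in Courtade (2016) applies coordinatewise in $\mathbb R^d$. Thus $\Delta_j=\mu^{*j}-\phi_j$ satisfies $\mathcal J_j(\Delta_j)\le\varepsilon$ for $j\ge n$. The average

$$F=\frac1n\sum_{j=0}^{n-1}\Delta_{n+j}*\phi_{n-j}$$

has $\mathcal J_{2n}(F)\le\varepsilon$ and $\|F\|_1\le2\sqrt\varepsilon$. The sum defining $W_i*(F+\phi_{2n})$ telescopes, and we obtain

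$$W_{i+2}=(\Delta_{2n}-\Delta_n*\phi_n)*\phi_{in}-W_i*F.$$

By (7) and (21),

$$b_{i+2}\le8\varepsilon+8\sqrt\varepsilon\,b_i+4\varepsilon(1+b_i)\le12\varepsilon+12\sqrt\varepsilon\,b_i.$$

By (7) and (22), $b_1\le\frac12n^2d\log\frac n{n-1}\le dn$. Iterating $\ell$ times proves (i).

(ii) For $v>(1-\sigma^2)j$, let $h_{j,v}$ be the density of

$$X_1'+\dots+X_j'+\sqrt{v-(1-\sigma^2)j}\;G,$$

where the $X_i'$ are independent copies of $X'$. This vector has covariance $vI$. Put $N=Mn$ and $v_i=N-in$ for $0\le i\le\ell$, so that $v_i\ge(1-\sigma^2/2)N$. Define

$$D_i=\max_{0\le j\le N}\mathcal J_{v_i}(h_{j,v_i}-\phi_{v_i}).$$

By (22), $D_\ell\le\frac d2\log(2/\sigma^2)\le dM$. For $i<\ell$, telescoping gives

$$h_{j,v_i}-\phi_{v_i}=\frac1n\sum_{j'<j}W_1*h_{j',v_{i+1}}.$$

Write each $h_{j',v_{i+1}}$ as $\phi_{v_{i+1}}$ plus a function of $L^1$ norm at most $2$. Convexity, (7) and (21) yield

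$$D_i\le M^2\big(10\Lambda_n+8\sqrt{\Lambda_n}\,D_{i+1}\big).$$

We iterate $\ell$ times and use $K_N\le3D_0$, which follows from (8). □

Taking $\ell$ to be a large constant gives the following consequence.

**Corollary 1** *For each $d$, let $X$ be a centered vector in $\mathbb R^d$ with identity covariance and a Gaussian component of fixed size $\sigma$. Let $2\le n_d\le d^{O(1)}$ and $a>0$. As $d\to\infty$, we have $K_{Mn_d}=O(d^{-a})$ for some fixed integer $M$ if and only if $\Lambda_{M'n_d}=O(d^{-a})$ for some fixed integer $M'$.*

No moment beyond the second is required. The corollary concerns accuracies that are polynomially small in $d$. We do not prove a constant-factor comparison at fixed accuracy.

## 4 Tails and the time to normality

We return to a fixed law. When $\mathbb E|X|^k<\infty$, the tensor $\kappa_k=\mathbb EX^{\otimes k}-\mathbb EG^{\otimes k}$ is the first nonzero cumulant of order at least three, and we put

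$$c_k=\frac{|\kappa_k|^2}{2\,k!}.$$

**Theorem 3** *Assume the conditions of Theorem 1.*

*(i) If $\mathbb E|X|^k<\infty$, then $K_n\sim c_kn^{2-k}+\mathcal J(T_n)$.*

*(ii) If $U$ is positive and regularly varying at infinity with index $-\beta\le0$, then*

$$K_n\sim\frac12\,U\Big(2n\log\frac1{U(n)}\Big)+\frac{c_k}{n^{k-2}},$$

*where the second term is omitted if $\mathbb E|X|^k=\infty$.*

*Proof.* Put $\eta_n=n\mathbb P(|X|>\sqrt n)$. Then $\|T_n\|_1=\eta_n$, $\|T_n\|_\infty\le C\eta_n$ and $\eta_n\le2U(n/2)$.

(i) Here $\eta_n=o(n^{1-k/2})$, and $\delta_n=O(n^{1-k/2})$ by (3). Taylor's formula and dominated convergence give, for each $y$,

$$n^{k/2-1}L_n(y)\longrightarrow\frac{(-1)^k}{k!}\langle\kappa_k,\nabla^k\phi(y)\rangle=:P(y)\phi(y).$$

The function $n^{k/2-1}B_n$ has the same limit. Orthogonality of the Hermite polynomials gives $\int P^2\phi=|\kappa_k|^2/k!$. With the domination (14), we obtain $\mathcal J(B_n)\sim c_kn^{2-k}$.

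Choose radii $r_n\to\infty$ so slowly that $\mathcal J(T_n\mathbf 1_{|y|\le r_n})=o(n^{2-k})$. By (14), we also have $\mathcal J(B_n\mathbf 1_{|y|>r_n})=o(n^{2-k})$. Since $\mathcal J$ is additive over disjoint supports, (7) gives $\Lambda_n\sim c_kn^{2-k}+\mathcal J(T_n)$. Theorem 1 concludes.

(ii) We first record two bounds valid for every law. For $b\ge1$ and $0<\theta<1$,

$$\mathcal J(T_n)\ge\frac\theta2\,U(nb)-C_\theta e^{-\theta b/2}, \tag{23}$$

$$\mathcal J(T_n)\le\frac1{2\theta}\,U(\theta^2nb)+C\eta_n^2e^{b/2}+C_\theta\,\eta_ne^{-(1-\theta)^2b/4}. \tag{24}$$

The first follows from (10) and (11). The second follows from (9), the Gaussian tail bound, and

$$(|a+z|^2-b)_+\le\frac{(|a|^2-\theta^2b)_+}\theta+\frac{(|z|^2-(1-\theta)^2b)_+}{1-\theta}.$$

Now let $U$ be regularly varying, and put $\lambda=\log(1/U(n))$. We have $\eta_n=O(U(n))$. Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) gives $U(2n\lambda)\ge cU(n)\lambda^{-\beta-1}$. Hence $U(n)^{1+\epsilon}=o(U(2n\lambda))$ for every $\epsilon>0$.

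Take $b=2\lambda/\theta^2$ in (23) and $b=2\theta\lambda$ in (24). All the error terms are then $O(U(n)^{1+\epsilon})$ for some $\epsilon>0$. Letting $n\to\infty$ and then $\theta\to1$ gives

$$\mathcal J(T_n)\sim\tfrac12U(2n\lambda).$$

If $\mathbb E|X|^k<\infty$, we conclude by (i). Suppose that $\mathbb E|X|^k=\infty$. By (7) and (14), it suffices to show that $\delta_n^2=o(\mathcal J(T_n))$.

If $\beta>0$, the bound $U(x)\le x^{-\beta+o(1)}$ gives finite moments of every order below $2+2\beta$. In particular $2+2\beta\le k$. The number $p=\max(k-1,2+3\beta/2)$ lies in $[k-1,k]$ and $\mathbb E|X|^p<\infty$, so (3) gives

$$\delta_n^2=O(n^{2-p})=O(n^{-3\beta/2}). \tag{25}$$

If $\beta=0$, then $k=3$. By (3) and Karamata's theorem,

$$\delta_n\le2\,\mathbb E\min\big(|X|^2,|X|^3/\sqrt n\big)\le\frac2{\sqrt n}\int_0^n\frac{U(x)}{\sqrt x}\,dx=O(U(n)).$$

In both cases $\delta_n^2$ is negligible. □

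The next theorem is an entropic counterpart of Ibragimov's characterization. It assumes no regularity of the tail of $X$.

**Theorem 4** *Assume the conditions of Theorem 1, and let $w$ be a positive regularly varying function of index $-\beta<0$. Then $K_n=O(w(n))$ if and only if*

$$n^{2-k}=O(w(n))\qquad\text{and}\qquad\mathbb P(|X|>x)=O\Big(\frac1{x^2}\,w\Big(\frac{x^2}{\log x}\Big)\Big). \tag{26}$$

*The same holds with $o$ in place of $O$ throughout. If $\mathbb E|X|^k<\infty$, then $K_n\sim c_kn^{2-k}$ if and only if $\mathbb P(|X|>x)=o\big(x^{2-2k}(\log x)^{k-2}\big)$.*

*Proof.* We give the argument for $O$; the one for $o$ is identical. We have

$$x\,\mathbb P(|X|^2>2x)\le U(x)=\int_x^\infty\mathbb P(|X|^2>z)\,dz.$$

By Karamata's theorem, the tail condition in (26) is therefore equivalent to $U(x)=O(w(x/\log x))$.

This last condition is equivalent to $\mathcal J(T_n)=O(w(n))$. In one direction, (23) with $\theta=1/2$ and $b=8\beta\log n$ gives

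$$U(8\beta n\log n)\le4\mathcal J(T_n)+Cn^{-2\beta},$$

and we use the monotonicity of $U$. In the other direction, $\eta_n\le n^{-\beta+o(1)}$, and (24) with $\theta=1/2$ and $b=\beta\log n$ gives

$$\mathcal J(T_n)\le U\big(\tfrac14\beta n\log n\big)+n^{-17\beta/16+o(1)}.$$

Suppose that (26) holds. Then $\delta_n^2=O(w(n))$, by (3) if $\mathbb E|X|^k<\infty$, and by (25) otherwise. Indeed, the proof of (25) used only the upper bound on $U$. By (5), $K_n=O(w(n))$.

Conversely, suppose that $K_n=O(w(n))$. By (5), the tail condition holds. If $\beta<k-2$, the first condition in (26) is automatic. If $\beta\ge k-2$, then $2+2\beta>k$, so $\mathbb E|X|^k<\infty$. Theorem 3(i) then gives $K_n\ge cn^{2-k}$, which implies the first condition.

The last assertion follows from Theorem 3(i) and the criterion for $\mathcal J(T_n)=o(n^{2-k})$. □

Two cases deserve mention. Both hold in every fixed dimension, provided that some $K_n$ is finite. Taking $w(n)=1/n$,

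$$K_n=O(1/n)\iff\mathbb P(|X|>x)=O(x^{-4}\log x),$$

so a fourth moment is sufficient but not necessary. For $2<s<4$,

$$K_n=o\big((n\log n)^{-(s-2)/2}\big)\iff\mathbb P(|X|>x)=o(x^{-s}),$$

which identifies all the laws satisfying the bound of Bobkov, Chistyakov and Götze in that range.

### 4.1 Examples

We take $d=1$ and standardize each law. Let $\tau(\varepsilon)=\min\{n:K_n\le\varepsilon\}$ be the time to normality at accuracy $\varepsilon$.

**The Student models** For $\nu>2$ degrees of freedom, the standardized density is

$$f(x)=\frac{\Gamma((\nu+1)/2)}{\sqrt{(\nu-2)\pi}\;\Gamma(\nu/2)}\Big(1+\frac{x^2}{\nu-2}\Big)^{-(\nu+1)/2}.$$

Integrating its tail twice gives

$$U(x)\sim\frac{2\,\Gamma((\nu+1)/2)}{\sqrt\pi\;\Gamma(\nu/2+1)}\Big(\frac x{\nu-2}\Big)^{1-\nu/2}.$$

For $\nu\le4$ we have $\mathbb E|X|^k=\infty$. For $\nu>4$ we have $k=4$ and $\kappa_4=6/(\nu-4)$. Theorem 3(ii) yields

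$$K_n\sim\begin{cases}\dfrac{\Gamma((\nu+1)/2)}{\sqrt\pi\;\Gamma(\nu/2+1)}\,(n\log n)^{1-\nu/2},&2<\nu<6,\\[3mm]\dfrac3{4(\nu-4)^2\,n^2},&\nu\ge6.\end{cases}$$

Thus a single large summand governs the entropy for all $\nu<6$, although the kurtosis is already finite for $\nu>4$.

**Comparison of the models** The table lists the non-Gaussian models with finite variance simulated by Chauveau and Vandekerkhove. The last two rows also follow from Bobkov, Chistyakov and Götze (2013).

| Model | Equivalent of $K_n$ | Equivalent of $\tau(\varepsilon)$ as $\varepsilon\to0$ |
|---|---|---|
| $t(3)$ | $4/(3\pi\sqrt{n\log n})$ | $8/\big(9\pi^2\varepsilon^2\log(1/\varepsilon)\big)$ |
| Finite Gaussian mixture, $\kappa_3\ne0$ | $\kappa_3^2/(12n)$ | $\kappa_3^2/(12\varepsilon)$ |
| Uniform | $3/(100n^2)$ | $\sqrt{3/(100\varepsilon)}$ |

The three types of model come in the same order as in their experiments.

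**The moment condition for the simulation method** The limit theorems of Chauveau and Vandekerkhove require a moment of order greater than two for $q^n(x,y)/p^{n+1}(y)$ under $p^n\otimes p^{n+1}$. For $t(3)$ they examined this condition only numerically. It fails for every Student law. The second moment equals

$$\int\frac{(f^{*n}*f^2)(y)}{f^{*(n+1)}(y)}\,dy.$$

For fixed $n$, the numerator and the denominator are both of order $(1+|y|)^{-\nu-1}$, so the integral diverges. Their theorems therefore do not cover the Student experiment, whose rate is given by Theorem 3.
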